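\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\newtheorem{fact}[theor]{Fact}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{exam}[theor]{Example}
\newtheorem{rem}[theor]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}

\title[The simplest sentences without a limit probability]{The simplest sentences without a limit probability in critical Markov logic networks on coloured digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
{\bf Background:} Tousinejad and Koponen classified the Markov logic networks (MLNs) whose soft constraints are boolean combinations of $P(x)$, $P(y)$ and $R(x,y)$ involving both variables. The first-order convergence law fails exactly for certain weights, which we call critical. Their nonconvergent sentence depends on the weights and uses an interpretation of second-order arithmetic.\\
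{\bf Objectives:} We ask how simple a nonconvergent sentence can be, in terms of its number of variables and its quantifier prefix.\\
{\bf Results:} A critical MLN is described by four edge probabilities and one further parameter $L>0$.
\begin{enumerate}
\item For every critical MLN, the least number of variables in a nonconvergent sentence is $\kappa+1$ or $\kappa+2$, where $\kappa$ is an explicit, unbounded function of the weights. Both values occur.
\item For any edge probabilities and all but countably many $L$, a prefix class $\exists^*Q$ obeys a convergence law if and only if it is contained in $\exists^*\forall^*$ or $\exists^*\forall\exists^*$, and it then obeys a 0-1 law.
\item Exceptions in (2) are unavoidable. At one value of $L$, a fixed sentence with two variables and three quantifiers has no limit probability.
\end{enumerate}
{\bf Conclusion:} Nonconvergence needs no arithmetic, but no single sentence witnesses it for all critical weights. Outside the exceptional values of $L$, it begins at the same prefix classes as undecidability in the classical decision problem.
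\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Markov logic networks}

A {\em Markov logic network (MLN)} \cite{RD} is a finite set $\M$ of pairs $(\varphi_i,w_i)$, where the {\em soft constraint} $\varphi_i$ is a first-order formula and $w_i\ge 0$ is its {\em weight}. It defines a distribution $\PP_n$ on the structures with domain $[n]=\{1,\ldots,n\}$. The probability of $\A$ is proportional to $\exp(\sum_i w_i|\varphi_i(\A)|)$, where $\varphi_i(\A)$ is the set of tuples that satisfy $\varphi_i$ in $\A$.

An MLN is often fitted on one domain and used on another. If $\PP_n(\psi)$ converges, then the probability of the sentence $\psi$ on one large domain is a good estimate for all larger ones. Tousinejad and Koponen \cite{TK} showed that this can fail when the structures are digraphs with some vertices coloured and each soft constraint mentions only an edge and the colours of its ends. They determined exactly which MLNs of this kind have a nonconvergent sentence. We call these MLNs {\em critical}.

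\subsection{Knowledge transfer for simple sentences}

A user of a critical MLN is unlikely to ask the question constructed in \cite{TK}. It codes sets by long tuples of vertices and then interprets second-order arithmetic. So the result leaves room for a convergence law for all reasonably simple queries.

We find out how much room there is. We give a short, explicit nonconvergent sentence for every critical MLN, and prove 0-1 laws showing that it can hardly be simplified. At most one of its variables can be saved, and for generic critical weights its prefix class is optimal.

\subsection{Notation and terminology}

The signature is $\sigma=\{P,R\}$, with $P$ unary and $R$ binary. Formulas may use equality, and loops are allowed. Vertices that satisfy $P$ are {\em coloured}. When we count the variables of a sentence, a variable may be quantified several times.

A {\em prefix} is a finite word $Q$ in $\exists$ and $\forall$. Its {\em dual} is obtained by interchanging the two letters. The class $\exists^*Q$ consists of the prenex sentences with prefix $\exists^kQ$ for some $k\ge0$, and stars are read in the same way elsewhere. A class of sentences obeys a {\em convergence law} if $\lim_n\PP_n(\psi)$ exists for all its members $\psi$, and a {\em 0-1 law} if these limits are all $0$ or $1$. We abbreviate ``with probability tending to $1$'' by {\em a.a.s.}

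\subsection{Related work}

As far as we know, the only earlier nonconvergent sentence for critical MLNs is the one in \cite[Appendix D]{TK}, and no lower bound on the complexity of such a sentence has been proved. That construction rests on a theorem of Kaufmann and Shelah \cite{KS}. M\"uller and Noy \cite{MN} had used definable sets of logarithmic size to refute the convergence law for random perfect graphs. Other asymptotic results on MLNs are found in \cite{Kop,TK2}.

For relational first-order logic with equality, satisfiability is decidable for $\exists^*Q$ exactly when this class lies in the Bernays--Sch\"onfinkel class $\exists^*\forall^*$ or the Ackermann class $\exists^*\forall\exists^*$ \cite{BGG}. By work of Kolaitis and Vardi, Pacholski and Szwast, and others, the same boundary governs 0-1 laws for {\em existential second-order} sentences under the uniform distribution; see \cite{KVsurvey}. We find it again for {\em first-order} sentences under critical MLNs. Their 0-1 laws do not apply here, because a first-order variable can describe some subsets of the coloured vertices but in general not all of them. Indeed, convergence can fail in the Ackermann class at exceptional weights. These weights play a role like that of the rational exponents in \cite{SS}.

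Le Bars \cite{LB} had the idea of obtaining nonconvergence in monadic second-order logic from variants of the kernel property of digraphs. Popova and Zhukovskii \cite{PZ} and Akhmejanova and Zhukovskii \cite{AZ} gave related examples for undirected graphs. Lemma~\ref{kernel} below follows their moment calculations, including the two sequences of domain sizes and the use of distinguished vertices to raise the expectation. The variant that we use is chosen so that a single set is enough for every edge probability.

\section{Critical networks and the main results}

Let $\M$ be an MLN whose soft constraints are boolean combinations of $P(x)$, $P(y)$ and $R(x,y)$ involving both variables. For $i,j,r\in\{0,1\}$, let $w_{ijr}$ be the total weight of the constraints that hold when these three atoms have truth values $i,j,r$. Put
\[
D_{ij}:=e^{w_{ij0}}+e^{w_{ij1}},\qquad p_{ij}:=e^{w_{ij1}}/D_{ij}.
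\]
By \cite[Theorem 3.5]{TK}, the first-order convergence law fails if and only if
\begin{equation}\label{crit}
D_{10}D_{01}=D_{00}^2\quad\text{and}\quad D_{11}<D_{00},
\end{equation}
or the same holds after interchanging $P$ and $\neg P$. The interchange affects neither variables nor prefixes. So from now on {\em critical} means that \eqref{crit} holds, and we set
\[
L:=2\ln(D_{00}/D_{11})>0 .
\]
In the notation of \cite{TK}, $L=2|c_2|$. Summing over the edges one pair at a time gives the following description of $\PP_n$.

\begin{fact}[{\cite[Section 4 and Appendix A]{TK}}]\label{model}
For a critical MLN, $\PP_n(|P^\A|=m)$ is proportional to $\binom nm e^{-Lm^2/2}$. Given $P^\A$, the events $R(x,y)$ are independent, and $R(x,y)$ has probability $p_{ij}$, where $i$ and $j$ are the truth values of $P(x)$ and $P(y)$.
\end{fact}

Every choice of $\bar p=(p_{ij})\in(0,1)^4$ and $L>0$ comes from a critical MLN.

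\begin{defin}
Let
\[
\beta:=\min(p_{10},1-p_{10})\cdot\min(p_{01},1-p_{01}),\qquad \gamma:=\min(p_{11},1-p_{11}).
\]
A pair of integers $a\ge1$, $b\ge0$ is {\em feasible} if
\begin{equation}\label{feas}
\gamma^{2b+1}\ln\frac1{1-\beta^a}\le aL .
\end{equation}
Let $\kappa$ be the least value of $a+b$ over the feasible pairs.
\end{defin}

\subsection{Results}

\begin{theor}[Number of variables]\label{main-var}
Let $\M$ be a critical MLN.
\begin{enumerate}
\item The sentences with at most $\kappa$ variables obey a 0-1 law, with the same limits as under the uniform distribution.
\item There is a sentence $\chi$ with $\kappa+2$ variables such that $\liminf\PP_n(\chi)=0$ and $\limsup\PP_n(\chi)\ge1/4$. If \eqref{feas} is strict for some pair with $a+b=\kappa$, then $\chi$ can be chosen with $\limsup\PP_n(\chi)=1$.
\end{enumerate}
\end{theor}

\begin{proof}
See Propositions~\ref{lower} and~\ref{upper}.
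\end{proof}

For fixed $\bar p$ we have $\kappa\to\infty$ as $L\to0$. Hence no sentence is nonconvergent for all critical MLNs. The next result shows that neither bound in Theorem~\ref{main-var} can be improved in general.

\begin{theor}[Two variables]\label{main-two}
Fix $\bar p$.
\begin{enumerate}
\item For all but finitely many $L$, the sentences with two variables obey a 0-1 law.
\item If $L=\ln(1/p_{10})$, then $\PP_n(\chi_0)$ does not converge, where
\[
\chi_0:=\forall x\exists y\big(R(x,y)\wedge\forall x(P(x)\to R(x,y))\big).
\]
\end{enumerate}
\end{theor}

\begin{proof}
See Propositions~\ref{two-law} and~\ref{two-fail}.
\end{proof}

For all large $L$ we have $\kappa=1$, and by (1) a nonconvergent sentence needs $3=\kappa+2$ variables. In the situation of (2), Theorem~\ref{main-var} forces $\kappa=1$, and $2=\kappa+1$ variables are enough.

\begin{theor}[Prefixes]\label{main-prefix}
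Fix $\bar p$.
\begin{enumerate}
\item There is a countable set $\mathcal E$, depending only on $\bar p$, such that $\exists^*\forall^*$ and $\exists^*\forall\exists^*$ obey a 0-1 law whenever $L\notin\mathcal E$.
\item For every $L$, the sentence $\chi$ of Theorem~\ref{main-var} is equivalent to one with prefix $\exists^\kappa\forall\forall\exists$ and to one with prefix $\exists^{\kappa+1}\forall\exists\forall$.
\item If $L>\ln(1/\beta)$, then each of $\exists\forall\forall\exists$ and $\exists\forall\exists\forall$ is the prefix of a sentence whose probability has lower limit $0$ and upper limit $1$.
\end{enumerate}
\end{theor}

\begin{proof}
Part (1) follows from Propositions~\ref{BS} and~\ref{Ack}, since there are countably many sentences. Parts (2) and (3) are proved in Section~\ref{prenex}.
\end{proof}

The sentence $\neg\chi_0$ is equivalent to one with prefix $\exists\forall\exists$, so $\mathcal E$ cannot be taken to be empty.

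\begin{cor}
Fix $\bar p$ and $L\notin\mathcal E$. For a prefix $Q$ the following are equivalent:
\begin{enumerate}
\item $\exists^*Q$ obeys a 0-1 law;
\item $\exists^*Q$ obeys a convergence law;
\item $Q$ has the form $\exists^*\forall^*$ or $\exists^*\forall\exists^*$.
\end{enumerate}
If also $L>\ln(1/\beta)$, then the sentences with prefix exactly $Q$ obey a convergence law if and only if $Q$ or its dual has one of the forms in (3).
\end{cor}

\begin{proof}
A word that has neither form contains $\forall\forall\exists$ or $\forall\exists\forall$ as a subsequence. So the equivalence follows from Theorem~\ref{main-prefix}(1) and (2), by adding dummy quantifiers. For the last claim, negation allows us to assume that $Q$ begins with $\exists$. Then either $Q$ is as in (3), or it contains one of the prefixes in Theorem~\ref{main-prefix}(3).
\end{proof}

\begin{exam}
The critical MLN of \cite[Example 3.7(a)]{TK} has all $p_{ij}=1/2$ and $L=2\varepsilon$. The construction in \cite{TK} uses more than $(\ln2)/\varepsilon$ variables to code a single set. Here $(a+b,0)$ is feasible whenever $(a,b)$ is, so $\kappa$ is the least $k$ with $-\ln(1-4^{-k})\le4k\varepsilon$. As $\varepsilon\to0$, the optimal number of variables is therefore
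\[
\log_4(1/\varepsilon)-\log_4\ln(1/\varepsilon)+O(1).
\]
For $\varepsilon=10^{-3}$ the earlier sentence has more than $693$ variables, while the optimum is $5$ or $6$.
\end{exam}

\subsection{Outline of proofs}

There are $m\approx(\ln n)/L$ coloured vertices. By choosing $a$ uncoloured vertices one can hope to realize, on their edges to the coloured vertices, an event of probability as small as $n^{-a}\approx e^{-aLm}$. Inequality \eqref{feas} compares this with the probability that no coloured vertex has the rarest atomic type over $a$ uncoloured and $b$ coloured parameters.

With fewer than $\kappa$ parameters no type can be avoided, so the extension axioms hold. With $\kappa$ parameters the rarest type can be made to define a prescribed small set, and two more variables can say that this set is almost a kernel. This is carried out in Section~\ref{sec-var}.

In Section~\ref{sec-prefix} we reduce the truth of a Bernays--Sch\"onfinkel or Ackermann sentence to finitely many convex feasibility problems. Strict convexity of relative entropy shows that these are borderline for only finitely many $L$. Section~\ref{sec-two} treats two variables. Two longer moment calculations are placed in the appendices.

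\section{The coloured vertices}

Fix a critical MLN. Define $t_n>0$ by $n=t_ne^{Lt_n}$, and let $g(x):=e^{-Lx^2/2}$. Then $t_n\sim(\ln n)/L$ and $t_{n+1}-t_n\to0$. The following lemma refines a calculation in \cite[Appendix D]{TK}.

\begin{lem}\label{count}
The random variables $|P^\A|-t_n$ are tight. Along a subsequence on which $t_n+x\to0$ modulo $1$, they converge in distribution to the law on $x+\ZZ$ with masses proportional to $g$.
\end{lem}

\begin{proof}
By Fact~\ref{model},
\[
\frac{\PP_n(|P^\A|=m+1)}{\PP_n(|P^\A|=m)}=\frac{n-m}{m+1}\,e^{-L(m+1/2)}.
\]
This ratio decreases with $m$, and for $m=t_n+O(1)$ it is
\[
(1+o(1))\,g(m+1-t_n)/g(m-t_n).
\]
For large $n$ it is therefore below $e^{-L/3}$ when $m\ge t_n$, and above $e^{L/3}$ when $m\le t_n-1$. So the tails decay geometrically, uniformly in $n$, and both claims follow.
\end{proof}

{\em From now on we condition on $P^\A=B$, where $m:=|B|$ satisfies $|m-t_n|\le\ln t_n$.} This inequality holds a.a.s., and our estimates are uniform in $B$. We write $U:=[n]\setminus B$. Note that
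\begin{equation}\label{budget}
\ln n=Lm+O(\ln m).
\end{equation}

\begin{defin}
Let $\Sigma:=\{0,1\}^2$. The {\em link} of $z$ to a vertex $x\ne z$ is the pair of truth values of $R(z,x)$ and $R(x,z)$. Let $\pi$ be its distribution when $z\in B$ and $x\in U$.

For a tuple $\bar c$ of $b$ distinct coloured vertices, the {\em type} of $z\in B\setminus\bar c$ over $\bar c$ consists of the truth value of $R(z,z)$ and the links of $z$ to $c_1,\ldots,c_b$. It belongs to $\Omega_b:=\{0,1\}\times\Sigma^b$. Let $\omega_b$ be its distribution.
\end{defin}

The least mass of $\pi$ is $\beta\le1/4$, and the least mass of $\omega_b$ is $\gamma^{2b+1}$.

\begin{lem}\label{regular}
Fix $b\ge0$, $k\ge1$ and $\varepsilon>0$. The following hold a.a.s.
\begin{enumerate}
\item For every $b$-tuple $\bar c$ of distinct coloured vertices and every $\xi\in\Omega_b$, there are $\omega_b(\xi)m+O(m^{2/3})$ coloured vertices of type $\xi$ over $\bar c$.
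\item For every set of at most $k$ vertices there is a new uncoloured vertex with any prescribed loop value and any prescribed links to that set.
\item Let $\C$ be any structure with at most $k$ elements that extends the substructure of $\A$ on a tuple $\bar v$. Suppose that, for each coloured $z\in\C\setminus\bar v$, at least $\varepsilon m$ vertices of $\A$ have the same atomic type over $\bar v$ as $z$. Then $\C$ embeds into $\A$ over $\bar v$.
\end{enumerate}
\end{lem}

\begin{proof}
For a single tuple, (1) fails with probability $e^{-\Omega(m^{1/3})}$ by Chernoff's inequality, and (2) fails with probability $e^{-\Omega(n)}$. Union bounds prove both.

For (3), put $q:=\lfloor\varepsilon m/k\rfloor$. Consider disjoint sets $B_1,\ldots,B_r\subseteq B$ of size $q$, where $2\le r\le k$. A transversal is a tuple in $B_1\times\cdots\times B_r$. Greedily choose at least $q^2/k^2$ transversals, any two of which share at most one vertex. Each of them has prescribed links between its entries with probability at least $\gamma^{k^2}$, independently of the others. So they all fail with probability $e^{-\Omega(m^2)}$. There are only $e^{O(m)}$ choices of sets and prescriptions, so a.a.s.\ every choice has a successful transversal.

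Now let $z_1,\ldots,z_r$ be the coloured elements of $\C\setminus\bar v$. Choose disjoint sets $B_i$ of $q$ vertices having the atomic type of $z_i$ over $\bar v$, and map the $z_i$ to a transversal with the right links. This is trivial if $r\le1$. Then add the uncoloured elements one by one, using (2).
\end{proof}

\section{Proofs of the bounds on the number of variables}\label{sec-var}

\subsection{The lower bound}

An {\em extension axiom with $j$ parameters} says that for any $j$ distinct vertices there is a further vertex with prescribed colour, loop value and links to them. These axioms hold a.a.s.\ under the uniform distribution \cite{Fag}. Two structures that satisfy all extension axioms with fewer than $k$ parameters satisfy the same sentences with $k$ variables \cite{KV}.

\begin{prop}\label{lower}
Every extension axiom with fewer than $\kappa$ parameters holds a.a.s. Hence Theorem~\ref{main-var}(1) holds.
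\end{prop}

\begin{proof}
By Lemma~\ref{regular}(2), we need only find coloured witnesses. Consider $a$ uncoloured and $b$ coloured parameters, where $a+b<\kappa$. Reveal the edges inside $B$. By Lemma~\ref{regular}(1), at least $(\gamma^{2b+1}-o(1))m$ coloured vertices have the required type over the coloured parameters. This settles the case $a=0$.

If $a\ge1$, each of these vertices independently has the required links to the uncoloured parameters with probability at least $\beta^a$. By \eqref{budget}, the probability that some choice of parameters has no witness is at most
\[
\exp\Big(m\Big[aL-\gamma^{2b+1}\ln\frac1{1-\beta^a}+o(1)\Big]\Big).
\]
This tends to $0$ because $(a,b)$ is not feasible.
\end{proof}

\subsection{A nonconvergent sentence}

Let $E(y,z)$ be $R(y,z)$ if $p_{11}\ge1/2$, and $\neg R(y,z)$ otherwise. In the digraph $(B,E)$ each ordered pair, including each loop, is then a non-edge with probability $\gamma\le1/2$.

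\begin{defin}
A vertex $y\in B\setminus K$ {\em misses} $K\subseteq B$ if $E(y,z)$ fails for all $z\in K$. We call $K$ a {\em near-kernel} if $K\times K$ contains no $E$-edge and at most one vertex misses $K$. For $\bar c\in B^b$, let $W(\bar c)$ be the set of $z\in B$ that satisfy
\[
\neg E(z,z)\wedge\bigwedge_{j=1}^b\big(\neg E(z,c_j)\wedge\neg E(c_j,z)\big).
\]
\end{defin}

If $K$ is a near-kernel that contains $\bar c$, then $K\subseteq W(\bar c)$.

\begin{lem}\label{kernel}
Let $s\to\infty$ through the integers.
\begin{enumerate}
\item If $m=(1+o(1))s\gamma^{-s-1/2}$, then a.a.s.\ there is no near-kernel.
\item If $m=s\gamma^{-s}+O(s)$, then a.a.s.\ there is a near-kernel of size $s$.
\item In the situation of (2), fix $b\ge0$. With probability at least $1/4-o(1)$, some near-kernel of size $s$ contains distinct $c_1,\ldots,c_b$ such that $|W(\bar c)|\le\gamma^{2b+1}m-m^{1/3}$.
\end{enumerate}
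\end{lem}

\begin{proof}
See Appendix~\ref{app-kernel}.
\end{proof}

Fix a link of $\pi$-probability $\beta$, and let $\rho(z,u)$ be the conjunction of two literals which says that $z$ has this link to $u$. The next lemma shows that a set can be cut out by $\rho$ as soon as the expected number of suitable parameter tuples is large.

\begin{lem}\label{carve}
Fix $a\ge1$. Let $K\subseteq W\subseteq B$ depend only on the edges inside $B$, and put $\Pi:=\beta^{a|K|}(1-\beta^a)^{|W\setminus K|}$. If $n^a\Pi\to\infty$, then a.a.s.\ there is $\bar u\in U^a$ such that
\[
K=\Big\{z\in W:\bigwedge_{i=1}^a\rho(z,u_i)\Big\}.
\]
\end{lem}

\begin{proof}
Choose disjoint $U_1,\ldots,U_a\subseteq U$ of size $n':=\lfloor|U|/a\rfloor$. Let $Z$ count the suitable tuples in $U_1\times\cdots\times U_a$, so that $\EE Z=(n')^a\Pi$. Two tuples that agree in exactly $j$ places are both suitable with probability
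\[
f(j):=\beta^{(2a-j)|K|}\big(1-2\beta^a+\beta^{2a-j}\big)^{|W\setminus K|}.
\]
Since $1-2\beta^a>0$, the function $\ln f$ is convex on $[0,a]$. As $f(0)=\Pi^2$ and $f(a)=\Pi$, we get $f(j)\le\Pi^{2-j/a}$. Thus
\[
\frac{\EE Z^2}{(\EE Z)^2}\le\sum_{j=0}^a\binom aj(\EE Z)^{-j/a}\to1,
\]
and Chebyshev's inequality completes the proof.
\end{proof}

Fix a feasible pair with $a+b=\kappa$, with strict inequality in \eqref{feas} if possible. With parameters $u_1,\ldots,u_a,c_1,\ldots,c_b$, define
\begin{align*}
\mathit{In}(z)&:=P(z)\wedge\neg E(z,z)\wedge\bigwedge_{j=1}^b\big(\neg E(z,c_j)\wedge\neg E(c_j,z)\big)\wedge\bigwedge_{i=1}^a\rho(z,u_i),\\
\mathit{Out}(y)&:=P(y)\wedge\neg\mathit{In}(y),\\
\mathit{Ind}(y,z)&:=\big(\mathit{In}(y)\wedge\mathit{In}(z)\big)\to\neg E(y,z),\\
\mathit{Miss}(y)&:=\mathit{Out}(y)\wedge\forall z\big(\mathit{In}(z)\to\neg E(y,z)\big).
\end{align*}
Let $\mathit{Miss}(z)$ be obtained from $\mathit{Miss}(y)$ by interchanging $y$ and $z$. The sentence
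\[
\chi:=\exists\bar u\,\exists\bar c\,\forall y\forall z\Big(\mathit{Ind}(y,z)\wedge\big[(\mathit{Miss}(y)\wedge\mathit{Miss}(z))\to y=z\big]\Big)
\]
has $\kappa+2$ variables. It says that $\mathit{In}$ defines a near-kernel for some values of the parameters.

\begin{prop}\label{upper}
The sentence $\chi$ has the properties stated in Theorem~\ref{main-var}(2).
\end{prop}

\begin{proof}
For each large $s$ choose $n$ with $t_n=s\gamma^{-s-1/2}+O(1)$. Along this sequence $\PP_n(\chi)\to0$, by Lemma~\ref{kernel}(1).

Next choose $n$ with $t_n=s\gamma^{-s}+O(1)$. Then $m=s\gamma^{-s}+O(s)$ and $s=O(\ln m)$. Reveal the edges inside $B$, and suppose that $K$ is a near-kernel of size $s$ containing distinct vertices $c_1,\ldots,c_b$. For $W:=W(\bar c)$, equation \eqref{budget} gives
\[
\ln(n^a\Pi)\ge aLm-|W|\ln\frac1{1-\beta^a}-O(\ln m).
\]
If the right-hand side tends to infinity, then by Lemma~\ref{carve} there is a.a.s.\ a tuple $\bar u$ for which $\mathit{In}$ defines $K$, and so $\chi$ holds.

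If \eqref{feas} is strict, take $K$ from Lemma~\ref{kernel}(2) and any such $\bar c$. By Lemma~\ref{regular}(1), $|W|=(\gamma^{2b+1}+o(1))m$, so the right-hand side is $\Omega(m)$. If \eqref{feas} is an equality, take $K$ and $\bar c$ from Lemma~\ref{kernel}(3). They exist with probability at least $1/4-o(1)$, and the right-hand side is $\Omega(m^{1/3})$.
\end{proof}

\subsection{Prenex forms}\label{prenex}

The sentence $\chi$ is equivalent to each of
\begin{align*}
&\exists\bar u\,\exists\bar c\,\forall y\forall y'\exists z\,\Big(\mathit{Ind}(y,y')\ \wedge\\
&\qquad\big[(\mathit{Out}(y)\wedge\mathit{Out}(y')\wedge y\ne y')\to(\mathit{In}(z)\wedge(E(y,z)\vee E(y',z)))\big]\Big),\\
&\exists\bar u\,\exists\bar c\,\exists w\,\forall y\exists z\forall y'\,\Big(\mathit{Ind}(y,y')\wedge\big[(\mathit{Out}(y)\wedge y\ne w)\to(\mathit{In}(z)\wedge E(y,z))\big]\Big).
\end{align*}
This proves Theorem~\ref{main-prefix}(2).

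Suppose that $L>\ln(1/\beta)$. Then \eqref{feas} is strict for $(1,0)$, so the first sentence settles the prefix $\exists\forall\forall\exists$. Also $4^m(1-\beta^m)^{n-m}\to0$. So a.a.s.\ every map $B\to\Sigma$ occurs as the family of links to some uncoloured vertex. Redefine $\mathit{In}(z)$ as $P(z)\wedge R(z,u)$, change $\mathit{Out}$ and $\mathit{Ind}$ accordingly, and put $X(z):=P(z)\wedge R(u,z)$. Then
\begin{align*}
\exists u\forall y\exists z\forall y'\Big(&\mathit{Ind}(y,y')\wedge\big[(X(y)\wedge X(y'))\to y=y'\big]\ \wedge\\
&\big[(\mathit{Out}(y)\wedge\neg X(y))\to(\mathit{In}(z)\wedge E(y,z))\big]\Big)
\end{align*}
is a.a.s.\ equivalent to the existence of a near-kernel. By Lemma~\ref{kernel}, this completes the proof of Theorem~\ref{main-prefix}(3).

\section{Proofs of 0-1 laws for prefix classes}\label{sec-prefix}

A finite disjunction of sentences with limits in $\{0,1\}$ also has its limit in $\{0,1\}$. By splitting into cases for the leading existential variables, we may therefore consider only sentences
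\[
\psi:=\exists\bar x\big(\delta(\bar x)\wedge\psi'(\bar x)\big),
\]
where $\delta$ is a complete atomic description of a tuple $\bar x=(\bar u,\bar c)$ of distinct vertices. Here $\bar u$ consists of $a\ge0$ uncoloured vertices and $\bar c$ of $b\ge0$ coloured ones. All tuples $\bar x$ in this section satisfy $\delta$. We write $\Omega:=\Omega_b$ and $\omega:=\omega_b$.

\subsection{Profiles}

\begin{defin}
The {\em type} over $\bar x$ of a coloured $z\notin\bar x$ is the element of $\Lambda:=\Omega\times\Sigma^a$ that records its type over $\bar c$ and its links to $\bar u$. The {\em profile} of $\bar x$ is the empirical distribution of these types.

For a distribution $\mu$ on $\Lambda$ and $S\subseteq[a]$, let $\mu_S$ be its marginal on $\Omega\times\Sigma^S$. Put
\[
I_S(\mu):=\sum_{\xi,\bar\ell}\mu_S(\xi,\bar\ell)\ln\frac{\mu_S(\xi,\bar\ell)}{\mu_\emptyset(\xi)\prod_{i\in S}\pi(\ell_i)},\qquad F(\mu):=\max_{S\ne\emptyset}\frac{I_S(\mu)}{|S|},
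\]
where terms with $\mu_S(\xi,\bar\ell)=0$ are zero, and $F:=0$ if $a=0$.

For $T\subseteq\Lambda$, let $\Delta_T$ be the set of $\mu$ with support contained in $T$ and $\mu_\emptyset=\omega$. A {\em $T$-structure} is a finite structure with a distinguished tuple $\bar x$ in which all coloured elements outside $\bar x$ have types in $T$. A {\em pattern} on $T$ is a family $A=(A_\alpha)_{\alpha\in T}$ of nonempty subsets of $\Sigma$, and its {\em cost} is
\[
G_A(\mu):=\sum_{\alpha\in T}\mu(\alpha)\ln\frac1{\pi(A_\alpha)}.
\]
\end{defin}

The function $F$ is continuous, and $\Delta_T$ is compact and convex. On $\Delta_T$, the quantity $I_S(\mu)$ is a relative entropy with respect to a fixed measure, so it is a strictly convex function of $\mu_S$. If $\Delta_T\neq\emptyset$, then it has a member with support exactly $T$, obtained by spreading each $\omega(\xi)$ evenly over the types in $T$ that extend $\xi$. None of these objects depends on $L$.

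Fix the edges inside $B$ and a tuple $(\bar u,\bar c)$. For each possible profile $\nu$, Stirling's formula shows that the profile has $S$-marginal $\nu_S$ with probability
\begin{equation}\label{types}
\exp\big(-mI_S(\nu)+O(\ln m)\big).
\end{equation}
This is the usual estimate of the method of types \cite[Chapter 11]{CT}, applied to each type over $\bar c$.

\begin{lem}\label{necessary}
For every $\varepsilon>0$, a.a.s.\ the profile $\mu$ of every $\bar x$ satisfies $\|\mu_\emptyset-\omega\|_\infty\le\varepsilon$ and $F(\mu)\le L+\varepsilon$.
\end{lem}

\begin{proof}
The first claim follows from Lemma~\ref{regular}(1). For the second, fix $S\ne\emptyset$. By \eqref{budget}, there are at most $\exp(|S|Lm+O(\ln m))$ choices of $\bar c$, $(u_i)_{i\in S}$ and $\mu_S$. Sum \eqref{types} over the choices with $I_S(\mu)>|S|(L+\varepsilon)$.
\end{proof}

\begin{lem}\label{sufficient}
Let $\mu\in\Delta_T$ have support exactly $T$, and suppose that $F(\mu)<L$. There is $\varepsilon>0$ such that a.a.s.\ some $\bar x$ has the following properties.
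\begin{enumerate}
\item $(\A,\bar x)$ is a $T$-structure, and each type in $T$ occurs at least $\varepsilon m$ times.
\item For every coloured $y\notin\bar x$, every $\alpha\in T$ and every $\ell\in\Sigma$, at least $\varepsilon m$ vertices of type $\alpha$ have link $\ell$ to $y$.
\item For every uncoloured $y\notin\bar x$, the sets
\[
A_\alpha(y):=\{\ell:\text{at least $\varepsilon m$ vertices of type $\alpha$ have link $\ell$ to $y$}\}
\]
form a pattern $A(y)$ on $T$ with $G_{A(y)}(\mu)\le L$.
\end{enumerate}
\end{lem}

\begin{proof}
See Appendix~\ref{app-profile}.
\end{proof}

\subsection{The Bernays--Sch\"onfinkel class}

\begin{prop}\label{BS}
Fix $\bar p$, and let $\psi'$ be $\forall\bar y\,\varphi$ with $\varphi$ quantifier-free. For all $L$ with at most one exception, $\PP_n(\psi)$ tends to $0$ or $1$.
\end{prop}

\begin{proof}
Call $T$ {\em safe} if $\psi'(\bar x)$ holds in every $T$-structure. Let $L^*$ be the minimum of $F$ on the union of the sets $\Delta_T$ with $T$ safe, or $\infty$ if this union is empty. If $L>L^*$, then by Lemma~\ref{sufficient}(1) some $\bar x$ a.a.s.\ makes $\A$ a $T$-structure with $T$ safe. So $\psi$ holds.

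Suppose that $L<L^*$. There is $\varepsilon>0$ such that $\{\alpha:\mu(\alpha)\ge\varepsilon\}$ is unsafe whenever $\|\mu_\emptyset-\omega\|_\infty\le\varepsilon$ and $F(\mu)\le L+\varepsilon$. Otherwise we could let $\varepsilon\to0$ along counterexamples with a fixed safe set $T$. A limit point would lie in $\Delta_T$ and have $F\le L$.

By Lemma~\ref{necessary}, a.a.s.\ for every $\bar x$ the types of frequency at least $\varepsilon$ form an unsafe set $T$. Take a $T$-structure with a tuple $\bar y$ that falsifies $\varphi$, and restrict it to $\bar x\bar y$. It embeds into $\A$ over $\bar x$ by Lemma~\ref{regular}(3), applied with $\varepsilon/2$. So $\psi$ fails a.a.s.
\end{proof}

\subsection{The Ackermann class}

\begin{prop}\label{Ack}
Fix $\bar p$, and let $\psi'$ be $\forall y\exists\bar z\,\varphi$ with $\varphi$ quantifier-free. For all but finitely many $L$, $\PP_n(\psi)$ tends to $0$ or $1$.
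\end{prop}

\begin{proof}
Say that an element $y$ is {\em satisfied} if $\exists\bar z\,\varphi(\bar x,y,\bar z)$ holds. Call $T$ {\em adequate} if
\begin{itemize}
\item each entry of $\bar x$ is satisfied in some $T$-structure, and
\item for each $\alpha\in T$, some $T$-structure has a satisfied element of type $\alpha$.
\end{itemize}
In a $T$-structure, an uncoloured $y\notin\bar x$ {\em follows} a pattern $A$ if, for each $\alpha\in T$, every element of type $\alpha$ has its link to $y$ in $A_\alpha$. Call $A$ {\em bad} if there is an atomic type $\tau$ over $\bar x$, of an uncoloured element outside $\bar x$, such that no $T$-structure has a satisfied element that realizes $\tau$ and follows $A$.

Let $G_T$ be the minimum of $G_A$ over the bad patterns on $T$, or $\infty$ if there are none. For adequate $T$ put
\[
J_T:=\{L>0:\ F(\mu)\le L\le G_T(\mu)\text{ for some }\mu\in\Delta_T\}.
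\]
This is an interval, possibly empty, because $F$ is convex and $G_T$ is concave on $\Delta_T$. We exclude the finitely many endpoints of these intervals. Two cases remain.

\smallskip\noindent
{\bf Case 1.} {\em $L$ belongs to no $J_T$.} By compactness there is $\varepsilon\in(0,L)$ such that no distribution $\mu$ with support contained in an adequate set $T$ satisfies
\begin{equation}\label{approx}
\|\mu_\emptyset-\omega\|_\infty\le\varepsilon,\qquad F(\mu)\le L+\varepsilon,\qquad G_T(\mu)\ge L-\varepsilon.
\end{equation}

Fix $\bar x$ and reveal the edges inside $B\cup\bar x$. Let $\mu$ be the profile of $\bar x$ and $T$ its support. Consider a pattern $A$ with $G_A(\mu)\le L-\varepsilon$ and any $\tau$ as above. Each $y\in U\setminus\bar x$ independently realizes $\tau$ and follows $A$ with probability $\Omega(e^{-(L-\varepsilon)m})$. By \eqref{budget}, for large $n$ the probability that none does is at most $\exp(-e^{\varepsilon m/2})$. There are only $e^{O(m)}$ tuples $\bar x$, so a.a.s.\ such a $y$ exists for all of these choices of $\bar x$, $A$ and $\tau$.

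Assume this and the conclusion of Lemma~\ref{necessary}. Suppose that $\psi'(\bar x)$ holds. Then $(\A,\bar x)$ itself shows that $T$ is adequate and that no pattern of cost at most $L-\varepsilon$ is bad. Hence \eqref{approx} holds, a contradiction. So $\psi$ fails a.a.s.

\smallskip\noindent
{\bf Case 2.} {\em $L$ is an interior point of some $J_T$.} We first find $\mu\in\Delta_T$ with
\begin{equation}\label{strict}
F(\mu)<L<G_T(\mu).
\end{equation}
Choose $L_0<L<L_1$ in $J_T$ with midpoint $L$, and let $\mu^0,\mu^1$ be their witnesses. Put $\mu^r:=(1-r)\mu^0+r\mu^1$, and let $S\ne\emptyset$. If $\mu^0_S\ne\mu^1_S$, then strict convexity gives $I_S(\mu^{1/2})<|S|L$. If $\mu^0_S=\mu^1_S$, then $I_S(\mu^{1/2})=I_S(\mu^0)\le|S|L_0<|S|L$. Thus $F(\mu^{1/2})<L$.

For $r$ slightly above $1/2$ we still have $F(\mu^r)<L$, while $G_T(\mu^r)\ge(1-r)L_0+rL_1>L$. This gives \eqref{strict}. After a small perturbation within $\Delta_T$, the support of $\mu$ is exactly $T$.

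Take $\bar x$ from Lemma~\ref{sufficient}, and let $y$ be any vertex. Suppose first that $y$ is in $\bar x$ or is coloured. Adequacy gives a $T$-structure with a satisfied element that has the same atomic type over $\bar x$ as $y$. Identify this element with $y$, and restrict the structure to $\bar xy$ and the witnesses $\bar z$. By Lemma~\ref{sufficient}(1), (2) and Lemma~\ref{regular}(3), it embeds into $\A$ over $\bar xy$. So $y$ is satisfied in $\A$.

Now suppose that $y\notin\bar x$ is uncoloured. Then $G_{A(y)}(\mu)\le L<G_T(\mu)$, so $A(y)$ is not bad. Hence some $T$-structure has a satisfied element with the atomic type of $y$ that follows $A(y)$. By the definition of $A(y)$, Lemma~\ref{regular}(3) applies to its witnesses in the same way. So every vertex is satisfied, and $\psi$ holds a.a.s.
\end{proof}

\begin{rem}\label{half}
The exception in Proposition~\ref{BS} can occur. Let $L=p_{11}\ln(1/p_{10})$, and consider
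\[
\exists y\forall z\big((P(z)\wedge R(z,z))\to R(z,y)\big).
\]
By Lemma~\ref{regular}(1), a.a.s.\ no coloured $y$ is a witness. If $m_1$ coloured vertices have loops, then the number of uncoloured witnesses is binomial with mean $\exp((p_{11}m-m_1)\ln(1/p_{10})+O(\ln m))$. The central limit theorem for $m_1$ shows that the sentence has limit probability $1/2$.
\end{rem}

\section{Sentences with two variables}\label{sec-two}

\begin{prop}\label{two-law}
For nonempty $A_0,A_1\subseteq\Sigma$ put
\[
G(A_0,A_1):=(1-p_{11})\ln\frac1{\pi(A_0)}+p_{11}\ln\frac1{\pi(A_1)}.
\]
If $L$ differs from all these numbers, then the sentences with two variables obey a 0-1 law.
\end{prop}

\begin{proof}
We divide the vertices into classes. The coloured classes are $B_0$ and $B_1$, according to the loop value. The class of an uncoloured vertex $y$ is given by its loop value and the sets $A_i$ of links from $B_i$ to $y$, for $i=0,1$.

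Reveal the edges inside $B$, and assume that they satisfy Lemma~\ref{regular}(1) for $b\le1$. An uncoloured vertex then lies in a given class with probability $\exp(-mG(A_0,A_1)+o(m))$. The same estimate holds if we also prescribe a link in $A_i$ from one given vertex of $B_i$. So a.a.s.\ the classes with $G>L$ are empty. For some $\eta>0$, a.a.s.\ each class with $G<L$ has at least $n^\eta$ members obeying each such prescription.

The classes are independent of the edges between distinct uncoloured vertices. So a.a.s.\ every uncoloured vertex has all four links with members of every nonempty uncoloured class. Every coloured vertex has all four links with members of each of $B_0$ and $B_1$.

Thus a.a.s.\ the list of nonempty classes is a fixed one, and for every vertex $v$ the set
\[
\{(\text{class of }w,\ \text{link of }w\text{ to }v):w\ne v\}
\]
is a fixed function of the class of $v$. On two structures with this property, Duplicator wins the two-pebble game by matching classes and links. So they satisfy the same sentences with two variables.
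\end{proof}

\begin{prop}\label{two-fail}
Let $L=\ln(1/p_{10})$, and define $\theta$ by $Le^{L\theta}=-\ln(1-p_{00})$. Then
\[
\limsup_n\PP_n(\chi_0)-\liminf_n\PP_n(\chi_0)\ \ge\ \frac{g(\theta)}{\sum_{j\in\ZZ}g(\theta+j)}\ >\ 0.
\]
\end{prop}

\begin{proof}
First suppose that $m-t_n\to d$, where $d\ne\theta$. Let $Y$ be the set of vertices that receive an edge from every coloured vertex. A.a.s.\ $Y\cap B=\emptyset$, since $mp_{11}^m\to0$. The size of $Y\cap U$ is binomial with mean
\[
(n-m)e^{-Lm}\sim t_ne^{-Ld}\sim e^{-Ld}(\ln n)/L,
\]
and it is concentrated around this mean.

When $\emptyset\ne Y\subseteq U$, the sentence $\chi_0$ holds exactly when every uncoloured vertex has an edge into $Y$. Given $Y$, this has probability $(1-(1-p_{00})^{|Y|})^{n-m}$. A.a.s.
\[
(1-p_{00})^{|Y|}=n^{-\exp(L(\theta-d))+o(1)}.
\]
So the conditional probability of $\chi_0$ tends to $1$ if $d<\theta$, and to $0$ if $d>\theta$.

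Now remove the conditioning on $B$. Let $x\notin\theta+\ZZ$. Since $t_n\to\infty$ and $t_{n+1}-t_n\to0$, there is a subsequence on which $t_n+x\to0$ modulo $1$. By Lemma~\ref{count}, along it
\[
\PP_n(\chi_0)\to\sum_{d\in x+\ZZ,\ d<\theta}g(d)\Big/\sum_{d\in x+\ZZ}g(d).
\]
As $x$ passes $\theta$, this expression jumps by the stated amount.
\end{proof}

\begin{exam}
Give the weight $\ln3$ to the single soft constraint
\[
\big(\neg P(x)\wedge R(x,y)\big)\vee\big(P(x)\wedge\neg P(y)\wedge\neg R(x,y)\big).
\]
Then $D_{11}=2$ and $D_{00}=D_{01}=D_{10}=4$, so the MLN is critical with $L=\ln4$. Also $p_{10}=1/4$ and $p_{00}=3/4$, so $\theta=0$. The upper and lower limits of $\PP_n(\chi_0)$ differ by at least $1/\sum_j2^{-j^2}>0.46$.
\end{exam}

\section{Conclusions}

The nonconvergence theorem of \cite{TK} holds for sentences with $\kappa+2$ variables, and for prenex sentences with $\kappa+3$ quantifiers. It never holds for sentences with $\kappa$ variables. So when $L$ is small, short queries transfer between large domains even though the MLN is critical. Apart from countably many $L$, so do all Bernays--Sch\"onfinkel and Ackermann queries, of any length.

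Two questions remain open. We have not determined, for each critical MLN, which of $\kappa+1$ and $\kappa+2$ is the exact minimum. We also do not know whether $\exists^*\forall^*$ obeys a convergence law at the exceptional values of $L$, where by Remark~\ref{half} its 0-1 law can fail.

\appendix

\section{Proof of Lemma~\ref{kernel}}\label{app-kernel}

Put $\lambda_r:=m\gamma^r$.

\smallskip\noindent
{\bf Part (1).} The empty set is not a near-kernel when $m\ge2$. Let $r\ge1$. Each of the $m-r$ vertices outside a given $r$-set misses it with probability $\gamma^r$, independently. Since $(r+1)\gamma^r\le1$, the probability that at most one does is at most
\[
(1+\lambda_r)e^{-(m-r-1)\gamma^r}\le e(1+\lambda_r)e^{-\lambda_r}.
\]
Also $\binom mr\gamma^{r^2}\le(e\lambda_r/r)^r$. So the expected number of near-kernels of size $r$ is at most
\begin{equation}\label{first}
e(1+\lambda_r)\exp\big(-r\,h(\lambda_r/r)\big),\qquad h(x):=x-1-\ln x.
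\end{equation}
For large $s$ we have $\lambda_r/r\ge\gamma^{-1/3}$ for all $r\le s$, and $\lambda_r/r\le\gamma^{1/3}$ for all $r>s$. Outside the interval $(\gamma^{1/3},\gamma^{-1/3})$ we have $h(x)\ge\eta\max(1,x)$ for a constant $\eta>0$. Moreover $\max(r,\lambda_r)\ge\max(r,s)$. Hence \eqref{first} is $O(e^{-\eta\max(r,s)/2})$, and its sum over $r$ tends to $0$.

\smallskip\noindent
{\bf Part (2).} Now $\lambda:=\lambda_s=s(1+O(\gamma^s))$. Let $N$ count the near-kernels of size $s$ that are missed by exactly one vertex. Then
\[
\EE N\sim\binom ms\gamma^{s^2}\lambda e^{-\lambda}\sim\frac{\lambda^{s+1}e^{-\lambda}}{s!}\sim\sqrt{\frac{s}{2\pi}}\to\infty.
\]

Let $K,K'$ be $s$-sets with $|K\cap K'|=j<s$, and put $i:=s-j$. With probability $\gamma^{2s^2-j^2}$, neither set contains an $E$-edge. A vertex outside $K\cup K'$ misses each of the sets with probability $\gamma^s$, and both with probability $\gamma^{s+i}$. So the probability that each set is missed by at most one such vertex is at most
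\[
(1+3\lambda+\lambda^2)\big(1-2\gamma^s+\gamma^{s+i}\big)^{m-2s-2}\le(1+o(1))\lambda^2e^{-2\lambda+\lambda\gamma^i}.
\]
These two events involve disjoint sets of pairs. Let $\Gamma_j$ be the contribution to $\EE N^2/(\EE N)^2$ of the pairs $(K,K')$ with intersection size $j$. Uniformly in $j<s$,
\begin{align*}
\Gamma_j&\le(1+o(1))\binom sj\frac{\binom{m-s}{i}}{\binom ms}\gamma^{-j^2}e^{\lambda\gamma^i}\\
&\le(1+o(1))\binom sj\frac{s!}{i!\,s^j}\,\gamma^{ij}e^{\lambda\gamma^i}.
\end{align*}
Here we used $m^{-j}=\gamma^{sj}\lambda^{-j}$ and $\lambda^j=(1+o(1))s^j$.

If $j\le s/2$, then $\lambda\gamma^i=o(1)$ and $s!/(i!\,s^j)\le1$. Hence
\[
\Gamma_j\le(1+o(1))(s\gamma^{s/2})^j.
\]
If $s/2<j<s$, we use $\binom sj\le s^i$, $s!/(i!\,s^j)\le s^i\,s!/s^s$ and $e^{\lambda\gamma^i}\le e^{\lambda/2}$. Since $e^{\lambda/2}s!/s^s\to0$, for large $s$ we get
\[
\Gamma_j\le(s^2\gamma^{s/2})^i.
\]
Finally $\Gamma_s=1/\EE N\to0$. Thus $\EE N^2=(1+o(1))(\EE N)^2$, and $N>0$ a.a.s.

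\smallskip\noindent
{\bf Part (3).} Let $N'\le N$ count those sets counted by $N$ whose $b$ least elements $\bar c$ satisfy the stated bound on $|W(\bar c)|$. Condition on a given $K$ being counted by $N$, and on the vertex that misses it. For the other $m-s-1$ vertices outside $K$, the loops and the links to $K$ remain independent from vertex to vertex. Each vertex is conditioned only on an event of probability $1-\gamma^s$.

So, up to $O(s)$, the size $|W(\bar c)|$ is binomial with $m-s-1$ trials and success probability $\gamma^{2b+1}+O(\gamma^s)$. Its mean is $\gamma^{2b+1}m+O(s)$ and its variance is of order $m$. The central limit theorem gives $\EE N'=(1/2+o(1))\EE N$. By the Cauchy--Schwarz inequality, $N'>0$ with probability at least $(\EE N')^2/\EE N^2=1/4-o(1)$. \qed

\section{Proof of Lemma~\ref{sufficient}}\label{app-profile}

Reveal the edges inside $B$, and assume the conclusion of Lemma~\ref{regular}(1) for tuples of length at most $b+1$. We can then fix a tuple $\bar c$ that satisfies the part of $\delta$ concerning $\bar c$. By rounding within each type over $\bar c$, choose a possible profile $\nu=\mu+o(1)$ with support $T$.

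Take disjoint $U_1,\ldots,U_a\subseteq U$ of size $n':=\lfloor|U|/a\rfloor$. Let $Z$ count the tuples $\bar u\in U_1\times\cdots\times U_a$ such that $(\bar u,\bar c)$ satisfies $\delta$ and has profile $\nu$. If $a=0$, only the empty tuple is considered, and $Z=1$.

For $S\subseteq[a]$, let $\Pi_S$ be the probability that the profile of a given tuple has $S$-marginal $\nu_S$. The remaining conditions in $\delta$ have a constant probability $d>0$ and are independent of the profile. So $\EE Z=d\,(n')^a\Pi_{[a]}$.

Condition on any assignment of links from $B\setminus\bar c$ to $(u_i)_{i\in S}$ that gives the marginal $\nu_S$. All such assignments are related by permutations that preserve types over $\bar c$. Hence the conditional probability of the profile $\nu$ is always $\Pi_{[a]}/\Pi_S$. It follows that two tuples which agree exactly on $S$ are both counted with probability at most $\Pi_{[a]}^2/\Pi_S$. Disjoint tuples are counted independently. By \eqref{budget} and \eqref{types},
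\[
\frac{\operatorname{Var}Z}{(\EE Z)^2}\le d^{-2}\sum_{S\ne\emptyset}\frac1{(n')^{|S|}\Pi_S}=\sum_{S\ne\emptyset}\exp\big(-m[\,|S|L-I_S(\mu)+o(1)]\big).
\]
This tends to $0$ because $F(\mu)<L$. So a.a.s.\ $Z\ge\EE Z/2$.

By Markov's inequality it now suffices to show that a fixed tuple, conditioned on being counted, has properties (1)--(3) with probability $1-o(1)$. Property (1) is immediate for small $\varepsilon$.

Under this conditioning, the vertices of type $\alpha\in T$ form a uniformly random subset, of prescribed size $\Theta(m)$, of the vertices with the corresponding type over $\bar c$. For every coloured $y\notin\bar c$ and every $\ell$, $\Theta(m)$ of the latter vertices have link $\ell$ to $y$. By Hoeffding's inequality for sampling without replacement, (2) fails with probability at most $me^{-\Omega(m)}$ if $\varepsilon$ is small.

For (3), the sets $A_\alpha(y)$ are nonempty for large $n$ if $5\varepsilon<\min_{\alpha\in T}\mu(\alpha)$. Let $A$ be one of the finitely many patterns with $G_A(\mu)>L$. If $A(y)=A$, then at most $4|T|\varepsilon m$ vertices of $B\setminus\bar c$ have a link to $y$ that $A$ does not allow. The links to an uncoloured $y\notin\bar u$ are independent of the conditioning. So this event has probability at most
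\[
\sum_{i\le4|T|\varepsilon m}\binom mi\beta^{-i}\exp\big(-(m-b)G_A(\nu)\big).
\]
For small enough $\varepsilon$ this is $o(1/n)$, by \eqref{budget}. A union bound over $y$ and $A$ gives (3). \qed

\end{document}
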